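\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textit{#1:}\quad}{\hfill$\square$\vspace{1ex}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Fast-Rate PAC-Bayesian Controller Blending for Unknown Continuous-Time Nonlinear Systems with Measured Actuator Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many trajectories are needed to match the best member of a controller library when the nonlinear dynamics and the distribution of their hidden parameters are unknown. Selecting or randomizing among $L$ controllers, as PAC--Bayes control does, can leave an excess cost of order $\sqrt{L/N}$ after $N$ trajectories. We show that a quadratic input cost allows much faster learning, provided that the system runs in continuous time and its input carries measured Brownian noise. The learner blends the candidates, with weights driven by that noise. Suppose the state cost is at most $\beta$, in units fixed by the input weight and the noise level. Then an on-policy algorithm has excess cost $\widetilde O(e^\beta(\KL+1)/N)$ relative to every posterior on a finite or infinite class. No model class, convexity, coverage or cost gap is assumed. For unbounded costs with light tails, recorded data give $\widetilde O(L(\KL+1)/N)$. For scalar inputs, $\beta\ge3$ and large $N$, the minimax excess cost is $\min\{L,e^\beta\}\ln L/N$, up to factors polynomial in $\beta$ and $\ln N$. The method also gives polylogarithmic regret for agnostic KL-regularized reinforcement learning with bounded total loss.
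\end{abstract}

\section{Introduction}\label{sec:intro}

When a nonlinear plant is hard to model, one can run candidate controllers on it and compare their costs. This remains possible when every trial uses a different physical unit whose parameters are never observed. The main expense is then the number of trials.

The PAC--Bayes framework gives guarantees for such procedures. It has been applied to robots in new environments~\cite{majumdar}, to stabilizing nonlinear controllers~\cite{boroujeni}, and to linear systems with quadratic costs~\cite{luolinear,herceg}. Our starting point is the work of Luo, Pu, Manton and Zhu~\cite{luo} on unknown discrete-time nonlinear systems with random parameters. They run each of $L$ controllers $n$ times and draw a controller from a Gibbs posterior. Their bound has a gap of order $n^{-1/2}$ at best and uses $N=nL$ trajectories. They ask for tighter bounds and for infinite controller classes.

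Both requests meet the same obstacle. Choosing among controllers for an arbitrary plant contains the multi-armed bandit problem, so accuracy $\epsilon$ can require order $L/\epsilon^2$ trials. Agnostic policy learning with general costs is likewise intractable without strong restrictions on the policy class~\cite{jia}.

We show that the quadratic input cost offers a way around this obstacle. If the noisy input reaching the plant is measured, the random choice of a controller can be replaced by a deterministic \emph{blend}. The blend produces exactly the same distribution of state trajectories and uses less input energy. The saving grows with the disagreement between the candidates, which is also what makes them hard to compare. We prove that the saving pays for the statistical error of the comparison. When the state cost is bounded, it also pays for the parts of a candidate's behavior that the learner never explores.

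Several ingredients are classical. The identity between input energy and relative entropy underlies path-integral control~\cite{follmer,kappen}. The drift of a mixture of path laws is given by filtering theory~\cite{liptser}, and Todorov~\cite{todorov} composes optimal controllers of a known system in a related way. In regression, averaging is known to beat selection~\cite{catoni,juditsky}. We use the multiplicative update of~\cite{prod} and the pooled importance weights of~\cite{veach}, and we offset a second-order term by curvature as in~\cite{wintenberger}.

The closest fast-rate results need more knowledge of the system. Neu and G\'omez~\cite{neu} treat finite linearly solvable MDPs with known passive dynamics. Zhao et al.~\cite{zhao} obtain logarithmic regret for KL-regularized reinforcement learning with a correctly specified function class of bounded eluder dimension. Wang, Blanchet and Glynn~\cite{wang} use regularity of the optimal action-value function, and boosting for control~\cite{agarwal} uses convex losses. To our knowledge, no earlier result gives a $1/N$ rate against an arbitrary library on an arbitrary unknown plant.

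\subsection{Contributions}
Our upper bounds assume continuous time and measured Brownian actuator noise, so they do not contain the theorem of~\cite{luo}.
\begin{itemize}
\item For unbounded costs with light tails, about $n$ recorded trajectories per controller give excess cost $\widetilde O((\KL+1)/n)$ (Theorem~\ref{thm:recorded}).
\item For state costs bounded by $\beta$, a total of $N$ on-policy trajectories gives $\widetilde O(e^\beta(\KL+1)/N)$, whatever the size of the library (Theorem~\ref{thm:main}). This is our main result. It extends to infinite classes and to discrete-time KL-regularized reinforcement learning.
\item Together these rates are minimax optimal, up to factors polynomial in $\beta$ and $\ln N$. The main result fails if the learner must select from the library, fix its experiments in advance, hold its input constant, or act without the noise measurement (Theorem~\ref{thm:lower}).
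\end{itemize}

\subsection{Notation}
We write $\|u\|_R^2=u^\top Ru$ and $a\wedge b=\min\{a,b\}$, and $a_+$ is the positive part of $a$. Relative entropy is denoted by $\KL$. The symbol $\widetilde O$ hides factors polynomial in $\ln N$ and in the constants $\beta,\chi$ defined below. For unbounded costs it also hides constants of the tail bound.

\section{Problem Formulation}\label{sec:problem}

\subsection{Nonlinear Systems with a Noisy Actuator}
On the horizon $[0,T]$, a command $u_t\in\mathbb R^{n_u}$ reaches the plant through the signal
\begin{equation}\label{eq:actuator}
dv_t=u_t\,dt+dW_t,\qquad v_0=0,
\end{equation}
where $W$ is a standard Brownian motion. The state $x$ is an unknown causal function of $v$ and of random elements that are drawn afresh for each trajectory. An example is
\begin{equation*}
dx_t=f_0(x_t;\theta)\,dt+f_1(x_t;\theta)\,dv_t+f_2(x_t;\theta)\,dw_t,
\end{equation*}
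where $f_0,f_1,f_2$ and the laws of $\theta$, $x_0$ and $w$ are unknown. Neither $\theta$ nor $w$ is observed.

We use the usual weak formulation. Let $\PP^0$ describe the system under zero command, so that $v$ is a Brownian motion in the full filtration. Let $(\mathcal F_t)$ be the filtration of the observations. A \emph{controller} $\pi$ is a known causal functional of the observations. Its output $\pi_t$ is progressively measurable, and $\int_0^T\|\pi_t\|^2dt<\infty$ holds $\PP^0$-almost surely. Put
\begin{equation}\label{eq:density}
\Lambda^\pi_t=\exp\Big(\int_0^t\pi_s^\top dv_s-\frac12\int_0^t\|\pi_s\|^2ds\Big).
\end{equation}
If $\Lambda^\pi$ is a martingale, the closed-loop law is $d\PP^\pi=\Lambda_T^\pi\,d\PP^0$. By Girsanov's theorem, \eqref{eq:actuator} then holds under $\PP^\pi$ with $u_t=\pi_t$.

\subsection{Assumptions}
\begin{assumption}[Measured actuator signal]\label{ass:measured}
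Both $x$ and $v$ are observed. As in continuous-time filtering, the learner can evaluate It\^o integrals of observed signals.
\end{assumption}

The noise $W$ may come from an instrumented actuator or from a dither that is always applied. Unknown gains may act after it. Under Assumption~\ref{ass:measured}, $\Lambda^\pi$ can be computed for any $\pi$ along any trajectory, without a model.

\begin{assumption}[Admissible library]\label{ass:library}
Every member $\pi$ of the library $\Pi=\{\pi^{(1)},\dots,\pi^{(L)}\}$ is \emph{admissible}: $\Lambda^\pi$ is a martingale and the cost~\eqref{eq:cost} is finite.
\end{assumption}

\subsection{Quadratic Cost and Learning Objective}
Let $G\ge0$ be an observed state cost, for instance $G=\int_0^Tx_t^\top Qx_t\,dt+x_T^\top Qx_T$. Given $R\succ0$, define
\begin{equation}\label{eq:cost}
A^\pi_t=\int_0^t\|\pi_s\|_R^2\,ds,\qquad C(\pi)=\E^\pi[G+A^\pi_T].
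\end{equation}
We choose the unit of cost so that
\begin{equation}\label{eq:units}
\tfrac12I\preceq R\preceq\tfrac\chi2I,
\end{equation}
where $\chi\ge1$ is the condition number of $R$. For noise covariance $\Sigma\succ0$, this means rescaling the input and dividing all costs by $2\lambda_{\min}(\Sigma^{1/2}R\Sigma^{1/2})$.

Fix a prior $\cP_0$ on $\Pi$ and discard the members of zero prior mass. The Gibbs expected cost of a posterior $\cP$ is $\bar C(\cP)=\E_{\pi\sim\cP}C(\pi)$. We seek a controller $\hat\pi$, possibly outside $\Pi$, whose cost is close to or below $\bar C(\cP)$ for every $\cP$. There are two objectives.
\begin{itemize}
\item \textbf{Objective 1 (fast rate):} the excess cost should decay as $1/N$, uniformly over plants.
\item \textbf{Objective 2 (large classes):} the library should enter the bound only through $\KL(\cP\Vert\cP_0)$.
\end{itemize}
These are guarantees on excess cost. Estimating the value of $C(\hat\pi)$ remains a mean-estimation problem with rate $N^{-1/2}$.

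\section{PAC--Bayes Performance Guarantees}\label{sec:theorems}

\subsection{Blending and the Data-Generating Process}
The \emph{blend} of controllers $\mu^{(1)},\dots,\mu^{(J)}$, with positive weights $p_i$ summing to one, is the controller
\begin{equation}\label{eq:blend}
\pi_t=\frac{\sum_ip_i\Lambda_t^{\mu^{(i)}}\mu_t^{(i)}}{\sum_ip_i\Lambda_t^{\mu^{(i)}}}.
\end{equation}
Its closed-loop law is $\sum_ip_i\PP^{\mu^{(i)}}$ on every plant (Lemma~\ref{lem:blend}). We also define the \emph{score} of $\pi$ by
\begin{equation}\label{eq:score}
Y_t^\pi=2\int_0^t\pi_s^\top R\,dv_s-A^\pi_t.
\end{equation}
For each component $\mu$ of a blend $\pi$, completing the square gives
\begin{equation}\label{eq:identity}
C(\mu)=\E^\mu[G+Y_T^\pi]+\E^\mu\int_0^T\|\mu_t-\pi_t\|_R^2\,dt.
\end{equation}
The first term is linear in the law $\PP^\mu$. The second is at least $\KL(\PP^\mu\Vert\PP^\pi)$, and it supplies the curvature behind our results.

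We consider two ways of collecting $N$ trajectories. With \emph{recorded data}, each trajectory is generated by a member of $\Pi$ chosen independently and uniformly, and we write $n=N/L$. With \emph{on-policy data}, the learner chooses each controller after seeing the earlier trajectories.

\subsection{A Fast Rate from Recorded Data}
\begin{theorem}[Unbounded costs]\label{thm:recorded}
Let Assumptions~\ref{ass:measured} and~\ref{ass:library} hold. For $M\ge1$, define
\begin{equation*}
b(M)=2\max_{\pi\in\Pi}\E^\pi(G+A_T^\pi-M)_++5\chi e^{-M/\chi}.
\end{equation*}
Let $\hat\pi$ be the output of Algorithm~\ref{alg:recorded} on recorded data. For every $\delta\in(0,1)$, with probability at least $1-\delta$, all posteriors $\cP$ satisfy
\begin{equation}\label{eq:recorded}
C(\hat\pi)\le\bar C(\cP)+b(M)+256M^2\,\frac{\KL(\cP\Vert\cP_0)+\ln(1/\delta)}{n}.
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
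We estimate the linear term of~\eqref{eq:identity}, relative to the current blend, by importance weighting. The second moment of the estimate is at most of order $LM^2$ times the squared Hellinger distance between the candidate and the blend. With a step size of order $1/(LM^2)$, the last term of~\eqref{eq:identity} absorbs it. See Appendix~\ref{app:recorded} for the full proof.
\end{proof}

If the trajectory costs have tails $O(e^{-cz^\alpha})$ for some $c,\alpha>0$, a polylogarithmic $M$ gives the rate $\widetilde O(1/n)$. If they have bounded $q$th moments, $M=n^{1/(q+1)}$ gives the rate $n^{-(q-1)/(q+1)}$, which beats $n^{-1/2}$ for $q>3$.

\subsection{A Bound Independent of the Library Size}
For $\beta\ge1$ and $N\ge2$, set
\begin{equation}\label{eq:constants}
\begin{aligned}
m&=\lceil\log_2(\beta N)\rceil,&K&=e^{\beta+2},\\
B_0&=4\beta m+2\chi\ln(2\beta KN),&B&=B_0+\beta.
\end{aligned}
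\end{equation}

\begin{theorem}[Main result]\label{thm:main}
Let Assumptions~\ref{ass:measured} and~\ref{ass:library} hold, and suppose that $G\le\beta$. Let $\pi^1,\dots,\pi^N$ be the controllers that Algorithm~\ref{alg:main} executes, once each, and let $\hat\pi$ be its output. For every $\delta\in(0,1)$, with probability at least $1-\delta$, all posteriors $\cP$ satisfy
\begin{equation}\label{eq:main}
\begin{aligned}
C(\hat\pi)&\le\frac1N\sum_{k=1}^NC(\pi^k)\\
&\le\bar C(\cP)+244e^\beta B^2\,\frac{\KL(\cP\Vert\cP_0)+\ln\frac{m+1}\delta}{N}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
During a trial, a candidate is switched off as soon as its likelihood ratio to the blend reaches $K$. All importance weights are then at most $K$. On the event of a switch, the candidate loses at most $\beta$ in state cost. The same event contributes at least $\ln K-1=\beta+1$ per unit of probability to the relative entropy in~\eqref{eq:identity}. The curvature therefore covers this loss, and what remains absorbs the variance. See Appendix~\ref{app:main} for the full proof.
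\end{proof}

With a uniform prior, the total regret against the best member of the library is $\widetilde O(e^\beta\ln L)$. The plant and the horizon enter only through $\beta$. The inputs of the library need not be bounded, and the library need not contain an optimal controller.

\begin{remark}[The factor $e^\beta$]
This factor is large when input energy is cheap or the noise is weak. Theorem~\ref{thm:recorded} is then the more useful bound, and Theorem~\ref{thm:lower}(a) shows that the smaller of $L$ and $e^\beta$ must be paid. One might expect $e^\beta$ to bound the likelihood ratio of an optimal controller to $\PP^0$, so that uncontrolled data would suffice. This fails when the plant has randomness of its own: by Theorem~\ref{thm:lower}(c), experiments fixed in advance cannot guarantee a rate better than $N^{-4/\beta}$.
\end{remark}

\section{Controller Learning Algorithms}\label{sec:algorithms}

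\subsection{Finite Libraries}
Both algorithms keep positive weights $\omega_i$ and update them once per trajectory. Algorithm~\ref{alg:recorded} evaluates its blends along the recorded signals and does not execute them.

\begin{algorithm}[t]
\caption{Blending from Recorded Data}\label{alg:recorded}
\begin{algorithmic}[1]
\Require $\Pi$, $\cP_0$, $M$, and $N$ recorded trajectories.
\State Set $\omega=\cP_0$ and $\eta=1/(128LM^2)$.
\For{$k=1,\dots,N$}
\State Let $\pi^k$ be the blend of $\Pi$ with weights $p\propto\omega$.
\State Compute $Y=Y^{\pi^k}$ along trajectory $k$.
\State Set $\rho=\inf\{t:Y_t=-4M\}\wedge T$.
\State Set $g=(G+Y_\rho)\wedge4M$ and $\bar\Lambda=\frac1L\sum_j\Lambda_T^{\pi^{(j)}}$.
\State Set $\Delta_j=g\,(\Lambda_T^{\pi^{(j)}}-\Lambda_T^{\pi^k})/\bar\Lambda$ for all $j$.
\State Replace $\omega_j$ by $\omega_j(1-\eta\Delta_j)$ for all $j$.
\EndFor
\Ensure The blend $\hat\pi$ of $\pi^1,\dots,\pi^N$ with equal weights.
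\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} uses two further constructions.

\noindent\textit{Energy caps.} For $i=(j,l)$ with $1\le j\le L$ and $0\le l\le m$, let $\mu^{(i)}$ follow $\pi^{(j)}$ until its energy reaches $2\beta l$ and apply zero afterwards. We call this family the \emph{capped library} and give $\mu^{(j,l)}$ the prior mass $\cP_0(\pi^{(j)})/(m+1)$.

\noindent\textit{Retirement.} Given weights $p$, the executed controller $\pi$ is the blend of the controllers $\tilde\mu^{(i)}_t=\mu_t^{(i)}\one\{t\le\sigma_i\}$, where
\begin{equation}\label{eq:retire}
\sigma_i=\inf\big\{t:\Lambda_t^{\mu^{(i)}}=K\Lambda^\pi_t\ \text{ or }\ |Y_t^\pi|=B_0\big\}\wedge T.
\end{equation}
This definition is causal. All members start active, and~\eqref{eq:blend} is run until the first retirement. A retired member keeps its current value of $\Lambda$ in the denominator of~\eqref{eq:blend} and recommends zero. The blend then continues until the next retirement. There are finitely many members, so this recursion defines $\pi$ and the stopping times $\sigma_i$.

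After the trial, compute $r_i=\Lambda^{\mu^{(i)}}_{\sigma_i}/\Lambda^\pi_{\sigma_i}\le K$, $g=G+Y^\pi_T$ and
\begin{equation}\label{eq:delta}
g_i=\begin{cases}\beta+Y^\pi_{\sigma_i},&r_i=K,\\ g,&r_i<K,\end{cases}
\qquad\Delta_i=r_ig_i-g.
\end{equation}

\begin{algorithm}[t]
\caption{On-Policy Blending with Retirement}\label{alg:main}
\begin{algorithmic}[1]
\Require $\Pi$, $\cP_0$, $\beta$, $N$, and the constants~\eqref{eq:constants}.
\State Form the capped library and set $\omega$ to its prior.
\State Set $\eta=1/(16KB^2)$.
\For{$k=1,\dots,N$}
\State Define $\pi^k$ by~\eqref{eq:retire} with weights $p\propto\omega$.
\State Execute $\pi^k$ once and compute~\eqref{eq:delta}.
\State Replace $\omega_i$ by $\omega_i(1-\eta\Delta_i)$ for all $i$.
\EndFor
\Ensure The blend $\hat\pi$ of $\pi^1,\dots,\pi^N$ with equal weights.
\end{algorithmic}
\end{algorithm}

\subsection{Infinite Classes and Neural Networks}
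Since $L$ does not appear in~\eqref{eq:main}, an infinite class can be replaced by a large sample from the prior without any additional trials.

\begin{corollary}\label{cor:infinite}
Let Assumption~\ref{ass:measured} hold and let $G\le\beta$. Let $\cP_0$ be a prior on any class of admissible controllers on which $C$ is measurable. For each $\delta$, there is a learner that uses $N$ trajectories and satisfies~\eqref{eq:main} with $m+1$ replaced by $4(m+1)$.
\end{corollary}

For example, networks with saturated outputs are admissible by Novikov's condition. The class of all such networks with $n_p$ weights of $n_b$ bits has $\ln L\le n_pn_b\ln2$. Hence $\widetilde O(e^\beta n_pn_b/\epsilon)$ trials suffice to come within $\epsilon$ of the best one. This bounds the number of experiments. The computation still grows linearly with $L$.

\subsection{KL-Regularized Learning in Discrete Time}
Consider an episodic environment with $H$ steps, standard Borel observations and actions, and arbitrary unknown history-dependent dynamics. Its observed total loss $G$ lies in $[0,\beta]$. Given a known reference policy $\pi^{\rm ref}$, the cost of a stochastic policy is
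\begin{equation}\label{eq:klcost}
C(\pi)=\E^\pi\Big[G+\sum_{h=1}^H\KL(\pi_h\Vert\pi_h^{\rm ref})\Big],
\end{equation}
where $\pi_h$ is the conditional law of action $h$. For a feedback law with Gaussian dither and a centered Gaussian reference of the same covariance, the penalty is a quadratic input cost.

\begin{corollary}\label{cor:rl}
Let $\Pi$ be a finite class of policies that have finite cost~\eqref{eq:klcost} and positive densities with respect to $\pi^{\rm ref}$. There is a learner, using randomized history-dependent policies, that satisfies~\eqref{eq:main} for this cost with $\chi=1$.
\end{corollary}

The regret is thus $\widetilde O(e^\beta\ln L)$, without realizability. It does not depend on $H$ or on the numbers of states and actions.

\section{Comparison with Other Learning Strategies}\label{sec:lower}
In this section $n_u=1$ and $R=1/2$. Unless it is restricted, a learner may run any admissible controllers, chosen adaptively, and may output any admissible controller. Its \emph{risk} on a plant is $\E\,C(\hat\pi)-\min_{\pi\in\Pi}C(\pi)$.

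\begin{theorem}[Lower bounds]\label{thm:lower}
There is a universal $c>0$ with the following property. In each case below, there are a library and a finite family of plants with $G\le\beta$ such that every learner of the stated kind has at least the stated risk on one of the plants.
\begin{enumerate}
\item[(a)] \emph{All learners.} For $\beta\ge3$, $L\ge2$ and $N\ge(L\wedge e^\beta)\ln L$, the risk is at least $c(L\wedge e^\beta)\ln L/(\beta N)$.
\item[(b)] \emph{Learners that draw their output from a posterior on $\Pi$.} For $\beta\ge1$ and $N\ge L\ge2$, the risk is at least $c\sqrt{L/N}$.
\item[(c)] \emph{Learners that fix their $N$ test controllers in advance.} For $\beta\ge3$ and some $L\le2e^\beta N$, the risk is at least $cN^{-4/\beta}$.
\item[(d)] \emph{Learners whose inputs are constant on $[0,T]$, or that cannot see $v$ before time $T$.} For $\beta=10$ and $L=2$, the risk is at least $cN^{-1/2}$.
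\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part~(b) applies to every Gibbs posterior. Part~(d) is a one-step discrete-time problem with quadratic cost, which explains why we work in continuous time.

\begin{corollary}[Minimax rate]\label{cor:minimax}
In the range of Theorem~\ref{thm:lower}(a), the minimax risk over libraries of size $L$ and plants with $G\le\beta$ is
\begin{equation*}
\frac{\min\{L,e^\beta\}\,\ln L}{N},
\end{equation*}
up to factors polynomial in $\beta$ and $\ln N$.
\end{corollary}

\section{Conclusion and Future Work}
In continuous time with measured actuator noise, a quadratic input cost makes it possible to match an arbitrary controller library at a nearly $1/N$ rate without a model. For bounded state costs, the number of trials is logarithmic in the size of the library, and the bounds are nearly minimax. It remains open how the rate changes with the sampling period, and which neural-network classes allow the blend to be computed efficiently.

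\appendices

\section{Three Lemmas}\label{app:lemmas}

\begin{lemma}[Blending]\label{lem:blend}
The blend $\pi$ of admissible controllers $\mu^{(i)}$ is admissible. It satisfies $\Lambda^\pi=\sum_ip_i\Lambda^{\mu^{(i)}}$ and $C(\pi)\le\sum_ip_iC(\mu^{(i)})$.
\end{lemma}

\begin{proof}
Since $\|\pi_t\|\le\max_i\|\mu_t^{(i)}\|$, the blend is a controller. The martingale $\Lambda=\sum_ip_i\Lambda^{\mu^{(i)}}$ satisfies $\Lambda_0=1$ and $d\Lambda_t=\Lambda_t\pi_t^\top dv_t$, so $\Lambda=\Lambda^\pi$. In particular, $\E^\pi G=\sum_ip_i\E^{\mu^{(i)}}G$. Jensen's inequality applied to~\eqref{eq:blend} gives
\begin{equation*}
\Lambda_t^\pi\|\pi_t\|_R^2\le\sum_ip_i\Lambda_t^{\mu^{(i)}}\|\mu_t^{(i)}\|_R^2.
\end{equation*}
Integrating over $t$ and $\PP^0$ gives the claim for the energy.
\end{proof}

For a stopping time $\tau\le T$, write $\mathsf D_\tau(\mu,\pi)=\E^\mu\ln(\Lambda^\mu_\tau/\Lambda_\tau^\pi)$. With $\phi(r)=r\ln r-r+1$, we have
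\begin{equation}\label{eq:phi}
\mathsf D_\tau(\mu,\pi)=\E^\pi\phi(\Lambda_\tau^\mu/\Lambda_\tau^\pi),
\end{equation}
because $\Lambda^\mu/\Lambda^\pi$ is a $\PP^\pi$-martingale of mean one.

\begin{lemma}[Score]\label{lem:score}
Let $\pi$ be a blend of admissible controllers, let $\mu$ be one of its components, and put $Y=Y^\pi$. Let $\tau\le T$ be a stopping time and let $y\ge0$. Then $\E^\pi[G+Y_T]=C(\pi)$, and:
\begin{enumerate}
\item[(a)] $\E^\mu Y_\tau\le\E^\mu A_\tau^\mu-\mathsf D_\tau(\mu,\pi)$;
\item[(b)] if $\mu_t=0$ for $t>\tau$, then $\E^\mu Y_T\le\E^\mu Y_\tau$;
\item[(c)] $\PP^\mu(\sup_t(Y_t-2A^\mu_t)\ge y)\le e^{-y/(2\chi)}$;
\item[(d)] $\PP^\pi(\inf_tY_t\le-y)\le e^{-y/\chi}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $\PP^\mu$, the process $W=v-\int\mu\,dt$ is a Brownian motion. With $S_t=2\int_0^t\pi_s^\top R\,dW_s$,
\begin{equation}\label{eq:decomp}
Y_t=A_t^\mu-\int_0^t\|\mu_s-\pi_s\|_R^2\,ds+S_t.
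\end{equation}
By~\eqref{eq:units}, $\langle S\rangle_t\le2\chi A^\pi_t$. By Lemma~\ref{lem:blend}, $\PP^\mu$ is at most a constant multiple of $\PP^\pi$. Hence $\E^\mu A_T^\pi<\infty$ and $S$ is a martingale. The same statements hold with $\mu=\pi$, which gives $\E^\pi Y_T=\E^\pi A^\pi_T$.

By~\eqref{eq:density},
\begin{equation*}
\ln\frac{\Lambda_\tau^\mu}{\Lambda_\tau^\pi}=\int_0^\tau(\mu_t-\pi_t)^\top dW_t+\frac12\int_0^\tau\|\mu_t-\pi_t\|^2dt.
\end{equation*}
Taking expectations here and in~\eqref{eq:decomp}, and using $R\succeq I/2$, proves~(a). Wherever $\mu_t=0$, the drift in~\eqref{eq:decomp} is nonpositive. This proves~(b).

Every continuous local martingale $S$ with $S_0=0$ satisfies $\PP(\sup_t(S_t-\frac\lambda2\langle S\rangle_t)\ge y)\le e^{-\lambda y}$ for $\lambda>0$. Since $2\pi^\top R\mu\le2\|\mu\|_R^2+\frac12\|\pi\|_R^2$,
\begin{equation*}
Y_t-2A^\mu_t\le S_t-\tfrac12A_t^\pi\le S_t-\langle S\rangle_t/(4\chi).
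\end{equation*}
This proves~(c). For~(d), take $\mu=\pi$ in~\eqref{eq:decomp}, so that $-Y_t\le-S_t-\langle S\rangle_t/(2\chi)$.
\end{proof}

\begin{lemma}[PAC--Bayes bound for the update]\label{lem:prod}
Let the weights start at a prior $\cP_0$ on a finite set and be multiplied by $1-\eta\Delta_{k,i}$ in round $k$. Let $p_k$ be the normalized weights before round $k$, and let $\E_k$ denote conditioning on the earlier rounds. Let $c_k$ be determined by the earlier rounds, and let $C_i$ and $b$ be constants. Suppose that $|\eta\Delta_{k,i}|\le1/2$ and
\begin{align}
\E_k\textstyle\sum_ip_{k,i}\Delta_{k,i}&\ge0,\label{eq:cond1}\\
\E_k[\Delta_{k,i}+2\eta\Delta_{k,i}^2]&\le C_i-c_k+b\quad\text{for all }i.\label{eq:cond2}
\end{align}
Then, with probability at least $1-\delta$, every $\cP$ satisfies
\begin{equation*}
\frac1N\sum_{k=1}^Nc_k\le\E_{i\sim\cP}C_i+b+\frac{2\,[\KL(\cP\Vert\cP_0)+\ln(1/\delta)]}{\eta N}.
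\end{equation*}
\end{lemma}

\begin{proof}
Put $\Gamma_i=\prod_k(1-\eta\Delta_{k,i})$ and $\mathcal R_i=\sum_k(c_k-C_i-b)$. By~\eqref{eq:cond1}, the total weight is a supermartingale, so $\E\sum_i\cP_0(i)\Gamma_i\le1$.

For $|z|\le1/2$, we have $(1-z)^{-1}\le1+z+2z^2$. Thus~\eqref{eq:cond2} gives $\E_k(1-\eta\Delta_{k,i})^{-1}\le e^{\eta(C_i-c_k+b)}$. Iterating over $k$ yields $\E[e^{\eta\mathcal R_i}/\Gamma_i]\le1$.

Since $e^{\eta\mathcal R_i/2}\le\frac12(\Gamma_i+e^{\eta\mathcal R_i}/\Gamma_i)$, the sum $\sum_i\cP_0(i)e^{\eta\mathcal R_i/2}$ has mean at most one. By Markov's inequality, it is at most $1/\delta$ with probability at least $1-\delta$. On that event, the Donsker--Varadhan inequality gives $\frac\eta2\E_{i\sim\cP}\mathcal R_i\le\KL(\cP\Vert\cP_0)+\ln(1/\delta)$ for all $\cP$.
\end{proof}

\section{Proof of Theorem~\ref{thm:recorded}}\label{app:recorded}
Fix a round $k$ and condition on the earlier rounds. Write $\pi=\pi^k$, $\mu=\pi^{(j)}$ and $\mathcal E=\{\rho<T\}$. The new trajectory has density $\bar\Lambda$ with respect to $\PP^0$. Therefore
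\begin{equation}\label{eq:mean1}
\E_k\Delta_j=\E^\mu g-\E^\pi g.
\end{equation}
We have $|g|\le4M$ and $\Lambda_T^\mu,\Lambda^\pi_T\le L\bar\Lambda$, so $|\eta\Delta_j|\le1/(32M)$. Lemma~\ref{lem:blend} gives $\sum_jp_j\Delta_j=0$, which implies~\eqref{eq:cond1}. It remains to verify~\eqref{eq:cond2}.

\noindent\textit{Second moment.} Put $\mathsf H_\tau=\E^0(\sqrt{\Lambda_\tau^\mu}-\sqrt{\Lambda_\tau^\pi})^2$. Since $(\sqrt{\Lambda_T^\mu}+\sqrt{\Lambda_T^\pi})^2\le4L\bar\Lambda$,
\begin{equation}\label{eq:var1}
2\eta\,\E_k\Delta_j^2\le2\eta\cdot16M^2\cdot4L\,\mathsf H_T=\mathsf H_T.
\end{equation}

\noindent\textit{The candidate.} Outside $\mathcal E$, we have $\rho=T$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:score}(d),
\begin{equation*}
\mathsf H_T-\mathsf H_\rho\le2\E^0\Big[\sqrt{\Lambda_\rho^\mu\Lambda_\rho^\pi}\,\one_{\mathcal E}\Big]\le2\sqrt{\PP^\pi(\mathcal E)}\le2e^{-2M/\chi}.
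\end{equation*}
Also $\mathsf H_\rho\le\mathsf D_\rho(\mu,\pi)$, because $(\sqrt r-1)^2\le\phi(r)$. Since $g\le G+Y_\rho$, Lemma~\ref{lem:score}(a) yields
\begin{equation}\label{eq:cand1}
\E^\mu g\le C(\mu)-\mathsf H_T+2e^{-2M/\chi}.
\end{equation}

\noindent\textit{The blend.} Pathwise,
\begin{equation*}
G+Y_T-g\le(G+Y_T-4M)_++8M\one_{\mathcal E}.
\end{equation*}
For any $\mu'\in\Pi$, the first term on the right is at most
\begin{equation*}
2(G+A_T^{\mu'}-M)_++(Y_T-2A_T^{\mu'}-2M)_+.
\end{equation*}
By Lemma~\ref{lem:score}(c), the last summand has $\PP^{\mu'}$-mean at most $2\chi e^{-M/\chi}$. The law $\PP^\pi$ is a mixture of the laws $\PP^{\mu'}$. Moreover, $8M\,\PP^\pi(\mathcal E)\le8Me^{-4M/\chi}\le\chi e^{-M/\chi}$. Hence
\begin{equation}\label{eq:blend1}
\E^\pi g\ge C(\pi)-b(M)+2\chi e^{-M/\chi}.
\end{equation}

Combining~\eqref{eq:mean1}--\eqref{eq:blend1} gives~\eqref{eq:cond2} with $C_j=C(\pi^{(j)})$, $c_k=C(\pi^k)$ and $b=b(M)$. Lemma~\ref{lem:prod} bounds the average of the $C(\pi^k)$, and Lemma~\ref{lem:blend} bounds $C(\hat\pi)$ by that average.\hfill$\square$

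\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Energy Caps Lose at Most $1/N$}
We first show that for every $j$ there is a level $l(j)\le m$, depending on the plant, such that
\begin{equation}\label{eq:cap}
C(\mu^{(j,l(j))})\le\big(C(\pi^{(j)})\wedge\beta\big)+1/N.
\end{equation}
Level zero is the zero controller, whose cost is at most $\beta$. It therefore suffices to compare with $C(\pi^{(j)})$.

Write $A=A_T^{\pi^{(j)}}$ and $q_l=\PP^{\pi^{(j)}}(A\ge2\beta l)$. The laws of $\pi^{(j)}$ and $\mu^{(j,l)}$ agree up to the switch-off time. The cap thus raises the expected state cost by at most $\beta q_l$. It saves the expected energy $\E^{\pi^{(j)}}(A-2\beta l)_+\ge2\beta q_{l+1}$. Hence
\begin{equation*}
C(\mu^{(j,l)})\le C(\pi^{(j)})+\beta(q_l-2q_{l+1}).
\end{equation*}
If $q_{l+1}\ge q_l/2$ for some $l<m$, that level loses nothing. Otherwise $q_m\le2^{-m}$, and level $m$ loses at most $\beta2^{-m}\le1/N$. This proves~\eqref{eq:cap}.

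\subsection{One Round}
Fix a round $k$ and condition on the earlier rounds. Write $\pi=\pi^k$ and $Y=Y^\pi$. Let $\E_i$ refer to $\mu^{(i)}$, and let $\tilde\E_i$ and $\tilde\PP_i$ refer to $\tilde\mu^{(i)}$. These controllers have energy at most $2\beta m$, so they are admissible. By Lemma~\ref{lem:blend}, $\PP^\pi=\sum_ip_i\tilde\PP_i$.

\noindent\textit{Step 1: The score rarely reaches its limit.}
Once $|Y_t|=B_0$, every member is retired and $Y$ stays constant. Thus $|Y|\le B_0$ and $|g|,|g_i|\le B$. Let $\mathcal E=\{\max_t|Y_t|=B_0\}$. Applying Lemma~\ref{lem:score}(c) to each component, together with Lemma~\ref{lem:score}(d), gives
\begin{equation}\label{eq:rare}
\PP^\pi(\mathcal E)\le e^{-(B_0-4\beta m)/(2\chi)}+e^{-B_0/\chi}\le\frac1{\beta KN}.
\end{equation}

\noindent\textit{Step 2: Change of measure.}
The process $\Lambda^{\tilde\mu^{(i)}}/\Lambda^\pi$ is the density process of $\tilde\PP_i$ with respect to $\PP^\pi$. Its value at $\sigma_i$ is $r_i$.

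On $\{r_i<K\}$, either $\sigma_i=T$ or all members are retired by time $\sigma_i$. In both cases the density process and $Y$ are constant after $\sigma_i$. On $\{r_i=K\}$, the variable $g_i$ is determined at time $\sigma_i$. Treating the two events separately gives $\E^\pi[r_ig_i]=\tilde\E_ig_i$. Consequently,
\begin{equation}\label{eq:mean2}
\E_k\Delta_i=\tilde\E_ig_i-C(\pi).
\end{equation}
The same observation shows that $g_i=G_i+Y_{\sigma_i}$, where $G_i=\beta$ on $\{r_i=K\}$ and $G_i=G$ otherwise.

\noindent\textit{Step 3: Condition~\eqref{eq:cond1}.}
We have $G_i\ge G$, and $\tilde\mu^{(i)}$ vanishes after $\sigma_i$. By Lemma~\ref{lem:score}(b), $\tilde\E_ig_i\ge\tilde\E_i[G+Y_T]$. Averaging over $i$ gives
\begin{equation*}
\sum_ip_i\tilde\E_ig_i\ge\E^\pi[G+Y_T]=C(\pi).
\end{equation*}
With~\eqref{eq:mean2}, this proves~\eqref{eq:cond1}.

\noindent\textit{Step 4: Curvature pays for retirement.}
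Outside $\{r_i=K\}\cup\mathcal E$, we have $\sigma_i=T$, and the densities of $\mu^{(i)}$ and $\tilde\mu^{(i)}$ coincide. By Step~2 and~\eqref{eq:rare},
\begin{align*}
\tilde\E_iG_i&\le\E_iG+\beta\tilde\PP_i(r_i=K)+\beta\tilde\PP_i(\mathcal E,\ r_i<K)\\
&\le\E_iG+\beta K\,\PP^\pi(r_i=K)+1/N.
\end{align*}
The two laws also agree on $\mathcal F_{\sigma_i}$. Lemma~\ref{lem:score}(a), applied to $\tilde\mu^{(i)}$, and~\eqref{eq:phi} therefore give
\begin{equation*}
\tilde\E_iY_{\sigma_i}\le\E_iA_T^{\mu^{(i)}}-\E^\pi\phi(r_i).
\end{equation*}
For $0<r\le K$, we claim that
\begin{equation*}
\phi(r)-\beta K\one\{r=K\}\ge\frac{(r-1)^2}{2K}.
\end{equation*}
For $r<K$, this follows from $\phi(1)=\phi'(1)=0$ and $\phi''\ge1/K$ on $(0,K]$. For $r=K=e^{\beta+2}$, the left side equals $K+1$. Substituting these bounds in~\eqref{eq:mean2} yields
\begin{equation}\label{eq:drift2}
\E_k\Delta_i\le C(\mu^{(i)})-C(\pi)+\frac1N-\frac{\E^\pi(r_i-1)^2}{2K}.
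\end{equation}

\noindent\textit{Step 5: Second moment.}
On $\{r_i<K\}$, $\Delta_i=(r_i-1)g$. On $\{r_i=K\}$, $|\Delta_i|\le(K+1)B\le2B(K-1)$. In both cases $|\Delta_i|\le2B|r_i-1|$. With $\eta=1/(16KB^2)$, this gives
\begin{equation*}
|\eta\Delta_i|\le\frac1{8B},\qquad2\eta\Delta_i^2\le\frac{(r_i-1)^2}{2K}.
\end{equation*}
Together with~\eqref{eq:drift2}, this proves~\eqref{eq:cond2} with $C_i=C(\mu^{(i)})$, $c_k=C(\pi^k)$ and $b=1/N$.

\subsection{Summing over Rounds}
Apply Lemma~\ref{lem:prod} to the capped library. Given a posterior $\cP$ on $\Pi$, move the mass of $\pi^{(j)}$ to $\mu^{(j,l(j))}$. This raises the relative entropy by $\ln(m+1)$. Using~\eqref{eq:cap},
\begin{equation}\label{eq:sharper}
\begin{aligned}
\frac1N\sum_kC(\pi^k)\le{}&\E_{\pi\sim\cP}[C(\pi)\wedge\beta]+\frac2N\\
&+32KB^2\,\frac{\KL(\cP\Vert\cP_0)+\ln\frac{m+1}\delta}{N}.
\end{aligned}
\end{equation}
Since $m\ge1$ and $KB^2\ln2\ge2$, the term $2/N$ is absorbed by replacing $32$ with $33$. Finally, $33K\le244e^\beta$. The first inequality in~\eqref{eq:main} is Lemma~\ref{lem:blend}.\hfill$\square$

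\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:infinite}]
Put $\lambda=N/(244e^\beta B^2)$. Draw $L\ge8e^{\lambda\beta}\ln(2/\delta)$ controllers independently from $\cP_0$, and run Algorithm~\ref{alg:main} on them with the uniform prior. Let $\hat Z$ be the sample mean of $e^{-\lambda(C(\pi)\wedge\beta)}$, and let $Z\ge e^{-\lambda\beta}$ be its mean under $\cP_0$.

Minimize~\eqref{eq:sharper}, with $2/N$ absorbed as above, over posteriors on the sample. With probability at least $1-\delta/2$,
\begin{equation*}
\frac1N\sum_kC(\pi^k)\le\frac{-\ln\hat Z+\ln(2(m+1)/\delta)}\lambda.
\end{equation*}
The multiplicative Chernoff bound gives $\PP(\hat Z<Z/2)\le e^{-LZ/8}\le\delta/2$. The Donsker--Varadhan inequality gives $-\ln Z\le\lambda\bar C(\cP)+\KL(\cP\Vert\cP_0)$ for every $\cP$.
\end{proof}

The remaining proofs use the following classical fact~\cite{follmer,lehec}. Let $n_u=1$ and $R=1/2$, and fix a time interval $(s,s']$. Let a \emph{label} $a$ be a known function of the observations up to $s$ and of $v_{s'}-v_s$. Let $\nu$ be its conditional law under $\PP^0$, given $\mathcal F_s$.
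\begin{enumerate}
\item[(F1)] A controller that gives $a$ the conditional law $q$ spends conditional expected energy at least $\KL(q\Vert\nu)$ on $(s,s']$.
\item[(F2)] If $dq/d\nu>0$ and $\KL(q\Vert\nu)<\infty$, equality is attained by the F\"ollmer drift. This is the controller whose density process on the interval is $\E^0[\frac{dq}{d\nu}(a)\mid\mathcal F_t]$. It does not depend on the plant.
\end{enumerate}
In particular, if a bounded cost $y(a)$ follows the label, the optimal total cost is $-\ln\E_\nu e^{-y}$.

\begin{proof}[Proof of Corollary~\ref{cor:rl}]
The learner simulates a scalar signal $v$ on $[0,H]$. Action $h$ is a label of the interval $(h-1,h]$, chosen so that its law under $\PP^0$ is $\pi_h^{\rm ref}$. Such a measurable choice exists because the spaces are standard Borel. The environment is then a plant in the sense of Section~\ref{sec:problem}.

By~(F2), each library policy corresponds to an admissible controller with the same cost. Conversely, each admissible controller induces a randomized history-dependent policy with the same law of $G$. By~(F1), the cost~\eqref{eq:klcost} of this policy is at most the controller's cost~\eqref{eq:cost}. Averaging out the simulated signal can only lower the penalty, by convexity of $\KL$. Theorem~\ref{thm:main} now applies.
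\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The lower bound is Theorem~\ref{thm:lower}(a). Neither algorithm depends on $\delta$, so their tail bounds can be integrated. With a uniform prior, Theorem~\ref{thm:main} gives risk $\widetilde O(e^\beta\ln L/N)$. For the other bound, apply Theorem~\ref{thm:recorded} to the capped library with $M=\beta+2\beta m$. Then $b(M)=5e^{-M}\le5/N$, and~\eqref{eq:cap} gives risk $\widetilde O(L\ln L/N)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
In every plant below, one state coordinate is zero before time $T$ and equals $\sqrt G$ at time $T$. Thus $G$ is a quadratic state cost. We bound the risk averaged over a uniformly random plant from the family.

\subsection{All Learners}
Let $d=L\wedge\lfloor e^{\beta-2}\rfloor\ge2$, $J=\lfloor\ln L/\ln d\rfloor$ and $\alpha=Jd/(8N)\le1$. The initial state shows an index $i\in\{0,\dots,J\}$, where each $i\ge1$ has probability $\alpha/J$. There is one label $a$, which is uniform on $\{1,\dots,d\}$ under $\PP^0$. The plant has a secret $z\in\{1,\dots,d\}^J$. Its state cost is $G=0$ if $i=0$, and $G=\beta\one\{a\ne z_i\}$ otherwise.

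The library consists of the optimal controllers for the $d^J\le L$ secrets, padded by repetitions. Given $i\ge1$, the optimal cost is $-\ln(d^{-1}+(1-d^{-1})e^{-\beta})\le\ln d$. The excess cost of any controller is nonnegative for each index.

Fix $i\ge1$. This index occurs $d/8$ times in expectation, so it occurs at most $d/4$ times with probability at least $1/2$. Until the label first equals $z_i$ at index $i$, the data agree with those of a plant that always returns $\beta$ at that index. The data of that plant are independent of $z_i$. Hence $z_i$ is found within the first $\lfloor d/4\rfloor$ occurrences with probability at most $1/4$.

With probability at least $1/4$, the posterior of $z_i$ is therefore uniform on at least $3d/4$ labels. On this event, the posterior expected excess cost at index $i$ is at least
\begin{equation*}
\beta\Big(1-\frac4{3d}\Big)-\ln d\ge0.3.
\end{equation*}
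Indeed, the left side is concave in $\ln d$. It is at least $1-\ln2$ at $d=2$, and at least $2-4/e$ at $d=e^{\beta-2}$.

Summing over $i$, the risk is at least $0.3\alpha/4\ge Jd/(110N)$. The claim follows from $J\ge\ln L/(2\beta)$ and $d\ge(L\wedge e^\beta)/(2e^2)$.

\subsection{Posteriors on the Library}
We adapt the standard bandit argument~\cite{auer}. There is one label $a\in\{0,\dots,L\}$, with $\nu(0)=1/2$ and $\nu(j)=1/(2L)$ for $j\ge1$. Put $\epsilon=\frac18\sqrt{L/N}$. In plant $z\in\{1,\dots,L\}$, $G=\beta$ if $a=0$. Otherwise $G$ is Bernoulli with mean $\frac12-\epsilon\one\{a=z\}$.

Controller $j$ is the F\"ollmer drift for the law $\frac12\delta_j+\frac12\nu$. All members use the same expected energy, so each $j\ne z$ has excess cost $\epsilon/2$. For $\beta\ge2\ln(2L)+1$, every member is also better than the zero controller.

Let $N_z$ be the expected number of trials with label $z$ on the plant with $\epsilon=0$. The relative entropy of the data under that plant with respect to the data under plant $z$ is $-\frac12N_z\ln(1-4\epsilon^2)\le4\epsilon^2N_z$. Since $\sum_zN_z\le N$, Pinsker's and Jensen's inequalities bound the average probability of outputting member $z$ by
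\begin{equation*}
\frac1L+\sqrt{2\epsilon^2N/L}\le\frac34.
\end{equation*}
The risk is therefore at least $\epsilon/8$.

\subsection{Experiments Fixed in Advance}
Let $d=\lfloor e^{\beta/2}\rfloor\ge4$, and let $H$ be the least integer with $d^{H-1}\ge2N$. Split $[0,T]$ into $H$ stages, each with a label that is uniform on $\{1,\dots,d\}$ under $\PP^0$. The secret is $z\in\{1,\dots,d\}^H$. A label other than $z_h$ in stage $h$ ends the task with $G=\beta$. After a correct label in a stage $h<H$, a fair coin either ends the task with $G=0$ or continues it. A correct label in stage $H$ gives $G=0$. The state shows whether the task has ended.

The library consists of the $d^H\le2e^\beta N$ optimal controllers. By~(F1) and~(F2), the optimal costs-to-go satisfy $V_{H+1}=0$ and $V_h=\Phi(V_{h+1}/2)$, where
\begin{equation*}
\Phi(y)=-\ln\big(d^{-1}e^{-y}+(1-d^{-1})e^{-\beta}\big).
\end{equation*}
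On $[0,\beta/2]$, we have $0\le\Phi\le\beta$. We also have $\Phi'\ge1/2$ there, because $d^{-1}e^{-y}\ge e^{-\beta}$.

A controller chosen independently of $z$ reaches stage $H$ with probability at most $d^{-(H-1)}$. So with probability at least $1/2$, no trial reaches it. On this event, $z_H$ is still uniform given the data and $z_1,\dots,z_{H-1}$. The posterior cost-to-go in stage $H$ is then at least $\beta(1-1/d)\ge3\beta/4$, whereas $V_H\le\ln d\le\beta/2$. Each step of the backward recursion retains at least a quarter of this gap. The risk is thus at least
\begin{equation*}
\frac\beta8\,4^{-(H-1)}\ge\frac\beta{32}(2N)^{-\ln4/\ln d}\ge\frac\beta{32}(2N)^{-4/\beta}.
\end{equation*}
Here we used $d^{H-2}<2N$ and $\ln d\ge\beta/2-\ln(5/4)\ge0.4\beta$.

\subsection{Held Inputs or Unmeasured Noise}
Take $T=1$, and let the state be zero before time $1$. If $v$ is hidden, the input is independent of the noise. Replacing it by its time average then preserves $v_1$ and does not raise the energy. In both cases it suffices to consider constant inputs $u$.

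Put $\epsilon=1/(8\sqrt N)$. In the two plants, $G=10$ if $|v_1|<1$. Otherwise $G$ is Bernoulli with mean $\frac12\mp\epsilon\operatorname{sgn}(v_1)$. The costs are $c_0(u)\mp\epsilon c_1(u)$, where
\begin{align*}
c_0(u)&=\tfrac12u^2+\tfrac12+\tfrac{19}2\PP(|u+W_1|<1),\\
c_1(u)&=\PP(u+W_1\ge1)-\PP(u+W_1\le-1).
\end{align*}
The function $c_0$ is even, and $c_0(2)<5<c_0(0)$, so it has a minimizer $u^\star>0$. The function $c_1$ is odd and has the sign of $u$.

Let the library consist of an optimal constant input for each plant. In the first plant, the optimal cost is at most $c_0(u^\star)-\epsilon c_1(u^\star)$, while every $u\le0$ costs at least $c_0(u^\star)$. The second plant is symmetric. The relative entropy between the two laws of the data is at most $16\epsilon^2N=1/4$. By Pinsker's inequality, the output has the wrong sign, or is zero, with average probability at least $1/4$. The risk is at least $\epsilon c_1(u^\star)/4$.\hfill$\square$

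\end{document}
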